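# What Feature Concatenation Buys: Minimax Rates for Oblique Decision Trees at Cost N + d

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oblique decision tree with feature concatenation (FC-ODT) of Lyu et al. (2025) appends each node's ridge prediction to the features of its descendants. These columns are linear in the original features, so they represent nothing new. We ask whether they can nevertheless improve the rate of estimation, and show that they can. On Gaussian single-index models in dimension $d$, a suitably tuned FC-ODT with $N$ leaves pays for $N+d$ parameters instead of $Nd$. It attains the minimax risk $d/n+n^{-4/5}$ up to logarithms. For strongly convex links, refitting the same tree without the appended columns gives risk at least of order $(d/n)^{4/5}$, for every penalty and every pruning. We also determine, up to constants, how fast concatenation removes ridge shrinkage with depth.

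## 1 Introduction

An oblique decision tree (ODT) with linear node models estimates $d$ coefficients at every node. Its standard risk bound accordingly contains a term $Nd/n$, where $N$ is the number of leaves (Cattaneo et al., 2024). This is costly when all the nodes are looking for the same direction.

Lyu et al. (2025) proposed FC-ODT to share this work. Each node fits a ridge regression to the current residuals, splits along the fitted projection, and passes that projection down as an extra feature. Their stated bound at depth $K$ is of order $K^{-2}+2^Kd\log^2n/n$, so it still charges $d$ parameters per leaf. Its proof also treats the node fits as orthogonal projections, on which linearly redundant columns have no effect. We do not use that bound. Instead we ask:

> *Can linearly redundant features make a tree pay for a direction once, instead of once per leaf?*

They can, because they change the penalty. A strong ridge penalty prevents the nodes from fitting noise. Concatenation lifts that penalty along a direction in which the ancestors found signal, and leaves it in force elsewhere. Our contributions are as follows.

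- With a single penalty, balanced splits and no sample splitting, FC-ODT attains the single-index minimax rate up to logarithms, for dimensions up to $n/\mathrm{polylog}(n)$ (Theorem 1).
- On the same tree, no penalty and no pruning can replace concatenation. The loss is a factor $\min\{d^{4/5},(n/d)^{1/5}\}$, up to logarithms (Theorem 2).
- When the penalty is proportional to node size, concatenation accelerates the decay of shrinkage bias from $1/K$ to as fast as $1/K^2$. We find the sharp rate for every scale of the appended features (Theorem 3).

**Organization.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 describes the algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

### 2.1 Oblique Decision Tree

For sums of ridge functions, Cattaneo et al. (2024) bound the risk of oblique CART by $1/K+2^Kd/n$, up to logarithms. Under further assumptions the first term becomes $4^{-K/q}$ with $q>2$, which gives at best $(d/n)^{1/2}$. Their function class is much larger than ours. Raymaekers et al. (2023) analyze axis-parallel linear model trees, and Li et al. (2026) give approximation rates for oblique ones. Oblique Mondrian forests exploit index structure when given a good estimate of the relevant subspace (O'Reilly, 2024). The rate proved for the subspace estimate of Baptista et al. (2024) has an exponent of order $1/d$.

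That least squares recovers a Gaussian single index is due to Brillinger (1982). Two-stage methods, which estimate the index and then smooth in one dimension, attain the one-dimensional rate (Lanteri et al., 2022). So the attainability of the rate is not our contribution. To our knowledge, however, no earlier result gives it for a top-down tree that refits its direction at each node.

### 2.2 Feature Concatenation

Passing predictions on as features underlies deep forests (Zhou and Feng, 2017) and networked information aggregation (Kearns et al., 2026; Bateni et al., 2026). In both, the passed feature enlarges the span available to its receiver, which does not happen here. Our mechanism is closer to learning a shared penalty across tasks (Argyriou et al., 2008) and to recursive feature machines (Radhakrishnan et al., 2024).

Iterated ridge regression is a proximal point method, which Güler (1992) accelerated by momentum. Acceleration also results from unpenalized search over past directions (Narkiss and Zibulevsky, 2005), and Agarwal et al. (2024) relate it to stacking. Theorem 3 concerns penalized past directions on a branching sample. Its proof borrows the weights and the tridiagonal example of Nesterov (2004).

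## 3 Preliminary

### 3.1 Setting

We observe $n$ independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,\mathrm{Id}_d),\qquad y=f(x)+\epsilon,\qquad f(x)=g(\theta^\top x),\qquad\|\theta\|=1,$$
and $\epsilon\sim\mathcal N(0,1)$ is independent of $x$. Both $g$ and $\theta$ are unknown. We write $P$ and $P_n$ for the population and empirical measures. The risk is $\mathcal R(\hat f)=P(\hat f-f)^2$.

For a vector $v$, let $v^\parallel=\theta^\top v$ and $v^\perp=v-v^\parallel\theta$. Put $z=x^\parallel$ and $u=x^\perp$.

An interval $I$ also denotes the slab $\{z\in I\}$, whose probability is $p_I$. Conditionally on this slab, let $m_I$ and $\omega_I$ be the mean and standard deviation of $z$. Let $\ell_I$ be the least-squares affine approximation of $g$ on the slab, and $\sigma_I$ its slope. Dropping subscripts when the interval is clear, we write
$$\zeta=(z-m)/\omega,\qquad e=g(z)-\ell(z),\qquad r=y-\ell(z)=e+\epsilon .$$

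### 3.2 Trees

A node $t$ is a polyhedron containing $n(t)$ observations. Its parent is $t^-$, and $j\prec t$ means that $j$ is a proper ancestor of $t$. Empirical variances and covariances within $t$ are $\mathrm{Var}_t$ and $\mathrm{Cov}_t$.

Each node carries an affine predictor $\hat f_t$ with slope vector $w_t$, and the predictor above the root is zero. The tree $\hat f$ equals $\hat f_t$ on each leaf $t$.

## 4 The Studied Approach

The algorithm has a penalty $\lambda$, a feature scale $\gamma$ and a resolution $h$.

### 4.1 Feature Concatenation

Node $t$ receives the features $x$ and $\gamma s_j^\top x$ for $j\prec t$. It minimizes
$$\sum_{x_i\in t}\Big(y_i-\hat f_{t^-}(x_i)-a_0-a^\top x_i-\sum_{j\prec t}a_j'\gamma s_j^\top x_i\Big)^2+\lambda\big(\|a\|^2+\|a'\|^2\big),\tag{1}$$
and sets $s_t=a+\gamma\sum_ja_j's_j$ and $\hat f_t=\hat f_{t^-}+a_0+s_t^\top x$.

Taking $\gamma=0$ removes concatenation. Lyu et al. use $\gamma=1$. Any other $\gamma>0$ amounts to using $\gamma=1$ on the responses $\gamma y_i$ and dividing the output by $\gamma$, so it is a choice of units.

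### 4.2 Finding Oblique Splits

The split normal is $v_t=s_t/\|s_t\|$. Some convention is needed when the increment nearly vanishes. If $t$ is not the root and $\|s_t\|<h^{3/2}$, we use the *fallback* $v_t=v_{t^-}$.

The threshold may be chosen in any data-dependent way that leaves at least a quarter of the node's observations on each side. This is a balance condition of the kind used by Wager and Athey (2018). For example, one may maximize the impurity decrease over such thresholds.

### 4.3 Tree Construction

Every node is fitted. A node is split exactly when
$$\frac{n(t)}n\,\mathrm{Var}_t(v_t^\top x)^{3/2}\ge h^4.\tag{2}$$
Compared with Algorithm 3 of Lyu et al., we have added an intercept, leaf fits, the balance condition and the fallback. We have also specified the eligibility criterion, which they leave free.

**Lemma 1 (The learned penalty).** Let
$$\Lambda=\lambda/n,\qquad\Sigma_t=\mathrm{Id}+\gamma^2\sum_{j\prec t}s_js_j^\top,\qquad G=P_n[(y-\hat f_t)x1_t].$$
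Then $P_n[(y-\hat f_t)1_t]=0$ and $s_t=\Sigma_tG/\Lambda$.

Write $\Sigma_t=\kappa(\theta+b)(\theta+b)^\top+D$ with $b\perp\theta$ and $D\theta=0$. Put $c=s_t^\parallel$ and $\rho=DG^\perp/\Lambda$. Then
$$s_t=c(\theta+b)+\rho,\qquad G^\parallel=\Lambda c/\kappa-b^\top G^\perp,\tag{3}$$
and the children of $t$ have
$$\kappa_+=\kappa+\gamma^2c^2,\qquad b_+=b+\frac{\gamma^2c}{\kappa_+}\rho,\qquad D_+=D+\gamma^2\frac{\kappa}{\kappa_+}\rho\rho^\top.\tag{4}$$

**Remark.** The effective penalty along the learned direction is $\Lambda/\kappa$. Our tuning makes $\kappa$ very large within two levels while keeping $\|D\|\le2$. Each later node then has essentially two free parameters.

## 5 Theoretical Analysis

**Assumption 1 (Smooth, linearly visible link).** For some $A\ge1$, the link $g$ is $C^2$ with $|g(0)|,|g'(0)|,\|g''\|_\infty\le A$. Moreover, $|\sigma_I|\ge1/A$ for $I=\mathbb R$ and for every half-line with $p_I\ge1/5$.

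Every strictly monotone $C^2$ link with bounded second derivative satisfies this for some $A$. So does $z^2+C_0z$ for large $C_0$.

Set $L=\log n$ and $M=L^B$, and choose
$$h=M\max\{(d/n)^{1/4},\,n^{-1/5}\},\qquad\lambda=nh^{-2},\qquad\gamma=h^{-4}.\tag{5}$$

**Theorem 1 (Minimax rate for FC-ODT).** Under Assumption 1 there are $B,C,n_0$, depending only on $A$, with the following property. Let $n\ge n_0$ and $2\le d\le n/M^{24}$. With probability at least $1-1/n$, for every admissible choice of thresholds, the number of leaves satisfies $1/(Ch)\le N\le L^C/h$, and
$$\mathcal R(\hat f)\le(\log n)^C\Big(\frac dn+n^{-4/5}\Big).$$
If also $g''\ge1/A$, the fallback is never used.

**Remark.** Up to logarithms, the bound equals $(N+d)/n$. For $A$ large enough, both terms are unavoidable for any estimator. The term $n^{-4/5}$ is needed when $\theta$ is known (Stone, 1982), and $d/n$ is the parametric lower bound for the link $g(z)=z$.

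**Theorem 2 (Separation from ridge without concatenation).** Assume also that $g''\ge1/A$. On the event of Theorem 1, refit the same tree using (1) with $\gamma=0$ and any penalty $\lambda'>0$, and prune it in any way. The resulting predictor satisfies
$$\mathcal R(\tilde f)\ge C^{-1}(d/n)^{4/5}.$$

**Remark.** The competitor inherits the partition found by FC-ODT, and may choose its penalty and pruning with knowledge of $f$. At $d=n^{1/5}$ its risk is at least of order $n^{-16/25}$, against $n^{-4/5}$ up to logarithms for FC-ODT.

The last result needs no statistical model. Replace $\lambda$ in (1) by $\Lambda n(t)$. Let $\mathcal E_K$ be the supremum of
$$P_n(y-\hat f)^2-P_n(y-f^*)^2$$
over all data sets in all dimensions, all affine $f^*$ whose slope has norm at most $R$, and all complete binary trees with $K$ levels of nonempty nodes. The splits are arbitrary.

**Theorem 3 (Sharp rate in depth).** For all $K\ge1$, $R,\Lambda>0$ and $\gamma\ge0$, up to absolute constants,
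$$\mathcal E_K\asymp\Lambda\min\Big\{\frac{R^2}K,\ \frac{R^2}{K^2}+\frac R{\gamma\sqrt K}\Big\}.$$

**Remark.** The rate is $1/K$ without concatenation, and $1/K^2$ once $\gamma R\ge K^{3/2}$. This concerns shrinkage bias. It does not establish the $1/K^2$ rate for ridge expansions stated by Lyu et al.

## 6 Proofs

Constants $C$ depend only on $A$, and $\asymp$ hides such constants. The notation $a\lesssim b$ means $a\le CL^Cb$ with $C$ independent of $B$, and $\tilde O$ is used in the same sense. We choose $B$ last, so that each of the finitely many bounds of the form $\tilde O(M^{-1/2})$ below is $o(1)$.

Put $\alpha=\sqrt{d/n}$ and $\beta=M\alpha$. By (5),
$$h\le M^{-5},\qquad\alpha\le h^2/M^2,\qquad\beta\le h^2/M,\qquad nh^5\ge M^5.\tag{6}$$

### 6.1 Proof of Lemma 1

Stationarity of (1) in $a_0$ gives the first identity. Stationarity in the other variables gives $\Lambda a=G$ and $\Lambda a_j'=\gamma s_j^\top G$, hence $s_t=\Sigma_tG/\Lambda$. Substituting the decomposition of $\Sigma_t$ gives (3). Expanding $\Sigma_t+\gamma^2s_ts_t^\top$ with (3) and completing the square in $\theta+b$ gives (4). ∎

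### 6.2 Estimates for Cells Close to Slabs

Given $z\in I$, the variable $\zeta$ is log-concave with mean zero and variance one. Its density is therefore at most
$$\min\{1,\ C\exp(-|\zeta|/C)\}\tag{7}$$
(Lovász and Vempala, 2007; Kim and Samworth, 2016). Also $\omega\le1$, since restricting a Gaussian to an interval does not increase its variance.

**Lemma 2 (Intervals).**

(a) We have $p\le C\omega$, $|\sigma-g'(m)|\le C\omega$, and $|e|\le C\omega^2(1+\zeta^2)$ everywhere.

(b) Cut an interval $J$ into two intervals, each with at least a fifth of its mass, and let $I$ be one of them. Then $\omega_I\asymp\omega_J$ and $|\sigma_I-\sigma_J|\le C\omega_J$.

(c) If $g''\ge1/A$, then $|\sigma_I-\sigma_J|\ge\omega_J/C$ in (b), and every interval satisfies $\mathbb E[e^2\mid I]\ge\omega^4/C$.

*Proof.* A density bounded by $H$ has standard deviation at least $1/(\sqrt{12}H)$. This gives $p\le C\omega$ and, with $H=5/\omega_J$, also $\omega_I\ge\omega_J/C$.

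The first-order Taylor remainder of $g$ at $m$ is at most $A\omega^2\zeta^2/2$. Projecting it onto $1$ and $\zeta$ proves the rest of (a). Part (b) then follows from $\omega_I^2+(m_I-m_J)^2\le5\omega_J^2$.

For (c), assume by reflection that $I$ is the left part, ending at $\tau$. Let
$$F(s)=P(z\in J,\ z\le s),\qquad\mu(s)=\mathbb E[z\mid z\in J,\ z\le s].$$
By Fubini's theorem, the least-squares slope of a function $\psi$ on $J$ is $\int\psi'\,d\Pi_J$, where the distribution $\Pi_J$ has density proportional to $F(s)(m_J-\mu(s))$. The corresponding density for $I$ is proportional to $F(s)(m_I-\mu(s))_+$.

The ratio of the second density to the first is nonincreasing. Hence the distribution functions satisfy $\Pi_I\ge\Pi_J$, and $\Pi_I=1$ beyond $\tau$. Therefore
$$\sigma_J-\sigma_I=\int g''\,(\Pi_I-\Pi_J)\ge\frac1A\int(s-\tau)_+\,d\Pi_J=\frac{\mathrm{Cov}\big(z,(z-\tau)_+^2\mid J\big)}{2A\omega_J^2}.$$
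By (7), the events $z\le\tau$ and $z\ge\tau+\omega_J/10$ each have conditional probability at least $1/10$. Writing the covariance with two independent copies of $z$ shows that it is at least $\omega_J^3/C$.

Finally, $e''\ge1/A$, so the set $\{|e|\le s\}$ has length at most $C\sqrt s$. For $s$ a small constant multiple of $\omega^2$, its conditional probability is at most $1/2$ by (7). ∎

**The sample event.** Let $\mathcal S$ be the class of set differences of two polyhedra, each defined by at most $2L^2$ half-spaces. For large $n$, the following hold together with probability at least $1-1/n$.

- **(E1)** All $|z_i|$ and $|\epsilon_i|$ are at most $L$.
- **(E2)** Every set $S$ satisfies $\|P_n[uu^\top1_S]\|\lesssim\alpha^2+P_nS$.
- **(E3)** Every interval $I$ satisfies $\|P_n[(uu^\top-\mathrm{Id}_{\theta^\perp})1_I]\|\lesssim\alpha$. For all $\psi\in\mathrm{span}(1,z,y)$,
$$\|P_n[\psi u1_I]\|\lesssim\alpha\,(P_n\psi^21_I)^{1/2}.$$
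If $d\ge L^2$, the left side is also at least $\frac\alpha2(P_n\psi^21_I)^{1/2}$.
- **(E4)** Every $S\in\mathcal S$ satisfies $\|P_n[\epsilon u1_S]\|\lesssim\alpha(\alpha^2+P_nS)^{1/2}$.
- **(E5)** Let $\psi$ be any polynomial of degree at most two in $(z,y)$, multiplied by $1\{|z|,|\epsilon|\le L\}$. Every $S\in\mathcal S$ satisfies
$$|(P_n-P)\psi1_S|\lesssim\alpha(P\psi^21_S)^{1/2}+\alpha^2\|\psi\|_\infty.$$
For slabs, this holds with $n^{-1/2}$ in place of $\alpha$.

Property (E1) is the Gaussian tail bound. For the next two, recall that for $k\ge l$ the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+s$ of $\sqrt k$, except with probability $2\exp(-s^2/2)$. A union bound over the subsets of each size gives (E2). For (E3), condition on all $(z_i,y_i)$ and orthonormalize $1,z,y$ on each of the at most $n^2$ index sets cut out by intervals.

For (E4), condition on the design. By Sauer's lemma, $\mathcal S$ cuts out $\exp(\tilde O(d))$ index sets. Apply Gaussian concentration to each, using (E2).

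For (E5), we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005). On a class of VC dimension $V$, with probability at least $1-n^{-2}$,
$$|P_nS-PS|\le C\big(\sqrt{PS\cdot VL/n}+VL/n\big)\quad\text{for all }S.$$
The level sets of $\pm\psi1_S$ have $V\lesssim d$, and $V\le C$ for slabs. Integrate over the levels, using Chebyshev's inequality and $\int_0^H\min(1,a/s)\,ds\le H/n+aL$.

The proofs of Theorems 1 and 2 are deterministic on this event.

Call a cell $t$ *regular* if both of the following hold:

- It is an intersection of at most $L^2$ half-spaces $\{z+\xi_j^\top u\lessgtr\tau_j\}$ with $\|\xi_j\|\le\beta$.
- The interval $I$ obtained by setting every $\xi_j=0$ satisfies $p\omega^3\ge h^4/L$.

By Lemma 2(a) and (6), a regular cell satisfies
$$\omega\gtrsim h,\qquad p\ge1/n,\qquad\beta^2\lesssim p\omega^3/M^2.\tag{8}$$
In particular $|m|\le CL$. Write $E_t\psi=P_n[\psi1_t]/p$.

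**Lemma 3 (Regular cells).** A regular cell has the following properties.

(a) $P[(1+\zeta^6)1_{t\triangle I}]\lesssim\beta p/\omega$.

(b) The quantities $E_t1-1$, $E_t\zeta$, $E_t\zeta^2-1$, $E_tr/\omega^2$ and $E_t(r\zeta)/\omega^2$ are all $\tilde O(1/M)$.

(c) $\|P_n[\psi u1_t]\|\lesssim\beta$ for $\psi\in\{1,\,z-m,\,r\}$.

(d) If $\|\xi\|\le\beta$, then $\mathrm{Var}_t(z+\xi^\top u)=(1+o(1))\omega^2$. If the cut $z+\xi^\top u=\tau$ leaves at least a quarter of the observations of $t$ on each side, then $\tau$ leaves at least a fifth of the mass of $I$ on each side.

*Proof.* (a) The event that $|z|>L$ or some $|\xi_j^\top u|>\beta L$ has probability at most $n^{-L/3}$. Its contribution is negligible by Cauchy–Schwarz, and we discard such events in the same way below.

Outside it, a point of $t\triangle I$ has $z$ within $\beta L$ of an endpoint of $I$ that lies in $[-L-1,L+1]$. On such a window, the Gaussian density and $1+|\zeta|$ vary by bounded factors. At the endpoint, (7) bounds the Gaussian density by $C(p/\omega)\exp(-|\zeta|/C)$. Integrating over the windows proves (a).

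(b) Let $\psi$ be one of $1,\zeta,\zeta^2,r/\omega^2,r\zeta/\omega^2$, truncated as in (E5). Lemma 2(a) gives
$$\|\psi\|_\infty\lesssim\omega^{-3},\qquad|\mathbb E[\psi\mid x]|\le C(1+|\zeta|^3),\qquad\mathbb E[\psi^2\mid x]\le C\omega^{-4}(1+\zeta^6).$$
Apply (E5) to $I$, $t\setminus I$ and $I\setminus t$, and use (a):
$$\big|E_t\psi-\mathbb E[\psi\mid I]\big|\lesssim\frac1{\sqrt{np\omega^4}}+\frac\beta\omega+\sqrt{\frac{\alpha^2\beta}{p\omega^5}}+\frac{\alpha^2}{p\omega^3}.$$
Since $p\omega^j\gtrsim h^{j+1}$ for $j=3,4,5$, each term is $\tilde O(1/M)$ by (6).

(c) These functions are $\tilde O(1)$ on the sample. The slab contributes $\tilde O(\alpha)$ by (E3). By (a) and (E5), $P_n(t\triangle I)\lesssim\beta$. The symmetric difference therefore contributes $\tilde O(\beta)$, by (E2) and Cauchy–Schwarz.

(d) By (E2) and (8), $E_t(\xi^\top u)^2\lesssim\beta^2/p\lesssim\omega^2/M^2$. With (b), this proves the first claim.

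Let $t'=t\cap\{z+\xi^\top u<\tau\}$ and $I'=I\cap\{z<\tau\}$. Then $P(t'\triangle I')\lesssim\beta p/\omega$ by (a) and (7). Also $|P_nt'-Pt'|\lesssim\alpha\sqrt p+\alpha^2$ by (E5). Both errors are $o(p)$, which proves the second claim. ∎

Balanced thresholds exist in a regular cell. Indeed $n(t)\gtrsim M^4d$, while almost surely no hyperplane contains more than $d$ observations.

### 6.3 Proof of Theorem 1

Here $\Lambda=h^{-2}$. Call a non-root node *good* if it is regular and, in the notation of Lemma 1,
$$\|b\|\le\frac\beta2,\quad\|D\|\le2,\quad\frac\Lambda\kappa\le\frac{p\omega^3}M,\quad\|w_{t^-}^\perp\|\le L^3\beta,\quad|w_{t^-}^\parallel-\sigma_I|\le L.\tag{9}$$
These conditions contain no hidden constants, so constants do not accumulate in the induction.

**Step 1: the fit at a good node.** Write
$$\hat f_t=\ell_I(z)+\delta_0+\delta_1\zeta+u^\top w_t^\perp,\qquad\delta=|\delta_0|+|\delta_1|,\qquad Z=1+\delta/\omega.$$
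Since $\delta_1=\omega(w_t^\parallel-\sigma_I)$, we have $|c|\le L+\delta/\omega$. Lemma 3(c) and (E2) give
$$\|G^\perp\|\lesssim\beta Z+\|w_t^\perp\|.$$
By (3), $w_t^\perp=w_{t^-}^\perp+cb+\rho$ with $\|\rho\|\le2h^2\|G^\perp\|$. Absorbing the term with the factor $h^2$ gives
$$\|w_t^\perp\|+\|G^\perp\|\lesssim\beta Z.$$
It follows from (3), (8) and (9) that $|G^\parallel|\lesssim Zp\omega^3/M$. By Lemma 3(c), both $E_t[u^\top w_t^\perp]$ and $E_t[\zeta u^\top w_t^\perp]$ are $\tilde O(\beta^2Z/(p\omega))$, hence $\tilde O(Z\omega^2/M)$.

Insert these bounds and Lemma 3(b) into the equations
$$E_t[y-\hat f_t]=0,\qquad E_t[(y-\hat f_t)\zeta]=G^\parallel/(p\omega).$$
This yields $\delta\lesssim(\delta+Z\omega^2)/M$. Since $Z\omega^2\le\omega^2+\delta$, we conclude that
$$\delta\lesssim\omega^2/M,\qquad\|w_t^\perp\|\lesssim\beta,\qquad\|\rho\|\lesssim\beta h^2,\qquad\|s_t^\perp\|\le L\beta.\tag{10}$$

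If $\|s_t\|\ge h^{3/2}$, then $|c|\ge h^{3/2}/2$. The split normal is then a multiple of $\theta+\xi$, where
$$\|\xi\|=\|b+\rho/c\|\le\beta/2+\tilde O(\beta h^{1/2})\le\beta.$$
Otherwise the parent's normal is reused.

**Step 2: the root.** By (E3) and (E5), the sample covariance of $x$ is $\mathrm{Id}+\tilde O(\alpha)$, and that of $x$ with $y$ is $\sigma_{\mathbb R}\theta+\tilde O(\alpha)$. Thus
$$(1+\Lambda)s_{\rm root}=\sigma_{\mathbb R}\theta+\tilde O(\alpha).$$
At the root $b=0$, so $|c|\asymp h^2$ and $\|\rho\|\lesssim\alpha h^2$. The tilt $\xi=\rho/c$ has norm at most $\beta/4$.

By (4), we get $\|b_+\|\le\beta/4$, $\|D_+\|=1+o(1)$ and $\Lambda/\kappa_+\le Ch^2$. The root satisfies (2), and its children have $p\omega^3\asymp1$ by Lemmas 3(d) and 2(b). They are therefore good.

**Step 3: every non-root node is good.** Suppose that $t$ is split, and that $t$ and its non-root ancestors are good. By Lemma 3, the left side of (2) is $(1+o(1))p\omega^3$.

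By Lemmas 3(d) and 2(b), each child has $p\omega^3\ge h^4/C$. The mass of the interval falls by a factor of at least $5/4$ at each level, so the child has depth at most $5L$. Hence it is regular. We now check (9).

At the depth-one node on the path, (10) gives $c=\sigma_I+o(1)$. So $|c|\ge1/(2A)$ by Assumption 1. At all greater depths, $\kappa\ge\gamma^2/(4A^2)$, and hence
$$\Lambda/\kappa\le Ch^6\le p\omega^3/M.$$

At every non-root ancestor, $\gamma^2|c|/\kappa_+\le\gamma/\sqrt{\kappa_+}\le2A$. By (4) and (10), each such ancestor

- moves $b$ by $\tilde O(\beta h^2)$;
- increases $\|D\|$ by at most $\gamma^2\|\rho\|^2\lesssim\beta^2/h^4\le M^{-2}$;
- moves $w^\perp$ by at most $L\beta$.

Summing over at most $5L$ ancestors proves the conditions on $b$, $D$ and $w^\perp$. The last condition of (9) follows from (10) and Lemma 2(b).

**Step 4: the risk.** Every leaf satisfies $p\omega^3\le2h^4$. By (10) and Lemmas 2(a) and 3(a),
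$$P[(\hat f_t-f)^21_t]\lesssim p(\omega^4+\beta^2)\lesssim p\omega^4\le2h^4\omega.$$

The leaf intervals partition $\mathbb R$. Each has at least half of its mass in $[-L,L]$, so by (7) it meets $[-L,L]$ in length at least $\omega/2$. Thus $\sum_{\rm leaves}\omega\le4L$, and $\mathcal R(\hat f)\lesssim h^4$. This is the claimed risk bound.

Since $\omega\gtrsim h$, we also get $N\lesssim1/h$. Since $p^4\le Cp\omega^3\le Ch^4$ at every leaf, we get $N\ge1/(Ch)$.

Finally, suppose that $g''\ge1/A$. At depth one, $|c|\ge1/(2A)$. At greater depths, (10) and Lemma 2(c) give $|c|\ge\omega/C\gtrsim h$. In both cases $\|s_t\|>h^{3/2}$, so the fallback is not used. ∎

### 6.4 Proof of Theorem 2

Put $h_*=(d/n)^{1/5}$, so that $h_*\le h^{4/5}\le M^{-4}$. Write the slope of the refitted predictor $\tilde f_t$ as $W_t\theta+V_t$ with $V_t\perp\theta$, and let $\Delta_t=W_t-\sigma_I$.

Call a node *central* if its interval meets $[-1,1]$. Ancestors of central nodes are central. By (7) and Lemma 2(a), central nodes have $p\asymp\omega$. They also have $|m|\le C$, and hence $|\sigma_I|\le C$.

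**Step 1: the risk in one node.** On the slab $I$, the error $\tilde f_t-f$ is the orthogonal sum of $-e$, a constant, $\omega\Delta_t\zeta$ and $V_t^\top u$. By (7) and Lemma 2, each summand has conditional $L^4$ norm at most $C$ times its $L^2$ norm. The same is then true of the sum.

The set $I\setminus t$ has conditional probability $o(1)$, so by Cauchy–Schwarz it carries an $o(1)$ fraction of the squared error. Therefore
$$P[(\tilde f_t-f)^21_t]\ge\frac pC\big(\omega^4+\omega^2\Delta_t^2+\|V_t\|^2\big).\tag{11}$$
It suffices to show that the bracket is at least $h_*^4/C$ on leaves of total mass at least $1/C$.

**Step 2: covariances in a central node.** Put
$$Q=\mathrm{Cov}_t(u,u),\qquad\chi=\mathrm{Cov}_t(z,u),\qquad\eta=\mathrm{Cov}_t(r,u).$$
Let $S$ be $t\setminus I$ or $I\setminus t$. Lemma 3(a) and (E5) give $P_n[(1+\zeta^2)1_S]\lesssim\beta$. On the sample, $e^2\lesssim\omega^2(1+\zeta^2)$. By (E2) and (E4),
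$$\|P_n[\zeta u1_S]\|\lesssim\beta,\qquad\|P_n[eu1_S]\|\lesssim\omega\beta,\qquad\|P_n[\epsilon u1_S]\|\lesssim\alpha\sqrt\beta.$$
Together with (E2), (E3) and Lemma 3, these give
$$Q=\mathrm{Id}_{\theta^\perp}+o(1),\qquad\|\chi\|\lesssim\beta,\qquad\eta=\frac{P_n[ru1_I]}{P_nt}+\tilde O\Big(\beta+\frac{\alpha\sqrt\beta}\omega\Big).$$
By (E5), $P_n[r^21_I]\asymp p$. Hence (E3) gives $\|\eta\|\lesssim\alpha/\sqrt\omega+\beta$.

If $\omega\le h_*$, then $d\ge n\omega^5\gtrsim M^5$, so the lower bound in (E3) applies. In that case
$$\beta\le\frac\alpha{M\sqrt\omega},\qquad\|\eta\|\ge\frac\alpha{C\sqrt\omega}.\tag{12}$$

**Step 3: the recursion.** With $\mu=\lambda'/n(t)$, the normal equations are
$$\mathrm{Cov}_t(r,z)-\Delta_t\mathrm{Var}_tz-\chi^\top V_t=\mu(W_t-W_{t^-}),\tag{13}$$
$$\eta-\Delta_t\chi-QV_t=\mu(V_t-V_{t^-}).\tag{14}$$
Let $\Lambda'=\lambda'/n$. By (13) and Lemma 3(b), $W_t=(1-\pi_t)W_{t^-}+\pi_t\bar W_t$, where
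$$\pi_t=\frac{\mathrm{Var}_tz}{\mathrm{Var}_tz+\mu}\le\frac{C\omega^3}{\Lambda'},\qquad\bar W_t=\sigma_I+o(\omega)+\tilde O\Big(\frac{\beta\|V_t\|}{\omega^2}\Big).$$
By (14), $\|V_t\|\le\max\{\|V_{t^-}\|,\ 2\|\eta-\Delta_t\chi\|\}$.

Let $W^*$ and $V^*$ be the maxima of $|W|$ and $\|V\|$ along the path to $t$. Every node on this path has width at least $\omega/C$, because $p\asymp\omega$ there. The preceding bounds give
$$W^*\le C+o(1)V^*,\qquad V^*\lesssim\alpha/\sqrt\omega+\beta(1+W^*).$$
Solving these inequalities, and using $\beta\lesssim\omega^2/M$, we obtain
$$W^*\le C,\qquad V^*\lesssim\alpha/\sqrt\omega+\beta,\qquad\bar W_t=\sigma_I+o(\omega).\tag{15}$$

**Step 4: a small penalty fits noise.** Suppose that $\Lambda'\le h/M$, and take a central leaf of the pruned tree. If $\omega>h_*$, the first term in (11) suffices.

Otherwise, since $\mu\lesssim1/M$, equations (12), (14) and (15) give
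$$\|QV_t\|\ge\|\eta\|-\tilde O\Big(\frac\alpha{M\sqrt\omega}\Big)\ge\frac\alpha{C\sqrt\omega}.$$
Hence $\|V_t\|^2\ge\alpha^2/(Ch_*)=h_*^4/C$. The intervals of the central leaves cover $[-1,1]$, which settles this case.

**Step 5: a large penalty freezes the slope.** Suppose that $\Lambda'>h/M$. Fix $z_0\in[-1,1]$, and let $t$ be the leaf of the pruned tree whose interval contains $z_0$. As before, we may assume $\omega\le h_*=o(\sqrt h)$.

The path to $t$ has a first node $t_1$ with $p\le\sqrt h$. Such nodes have disjoint intervals of mass at least $\sqrt h/5$, so there are at most $5/\sqrt h$ of them.

Below $t_1$, the weights $\pi$ on the path sum to at most $CLM\sqrt h=o(1)$. By (15) and Lemma 2(a), every $\bar W$ there is $g'(z_0)+O(\sqrt h)$. At the leaf, $\sigma_I=g'(z_0)+O(h_*)$. It follows that
$$|\Delta_t|\ge(1-o(1))\,|W_{t_1}-g'(z_0)|-o(\sqrt h).$$

Since $g''\ge1/A$, for each $t_1$ the set of $z_0$ with $|W_{t_1}-g'(z_0)|\le\sqrt h/(10A)$ has length at most $\sqrt h/5$. These sets have total length at most one.

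For every other $z_0\in[-1,1]$, the leaf has either $\omega>h_*$ or
$$\omega^2\Delta_t^2\gtrsim h^3\ge Mh^{16/5}\ge Mh_*^4.$$
These leaves have total mass at least $1/C$, and (11) completes the proof. ∎

### 6.5 Proof of Theorem 3

Notation introduced in this subsection is local to it.

**Upper bound.** Let $w^*$ be the slope of $f^*$, and put
$$F_t(w)=\mathrm{Var}_t(y-w^\top x)/\Lambda,\qquad G=-\tfrac12\nabla F_t(w_t).$$
As in Lemma 1, $s_t=\Sigma_tG$. Define
$$q=G^\top s_t\ge0,\qquad a=G^\top(w^*-w_t),\qquad\Phi_t=(w^*-w_t)^\top(\Sigma_t+\gamma^2s_ts_t^\top)^{-1}(w^*-w_t).$$
Above the root, set $\Phi=\|w^*\|^2\le R^2$. The Sherman–Morrison formula gives
$$\Phi_{t^-}-\Phi_t=q+2a+\frac{\gamma^2a^2}{1+\gamma^2q}.\tag{16}$$
By convexity, $2a\ge F_t(w_t)-F_t(w^*)$ and $2q\le F_t(w_{t^-})-F_t(w_t)$.

Let $\Lambda U_k$ be the excess training error over $f^*$ after level $k$, the root being level one. Let bars denote averages over a level with weights $n(t)/n$. A variance is at most the corresponding second moment, so
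$$2\bar a_k\ge U_k,\qquad2\bar q_k\le U_{k-1}-U_k\quad(k\ge2\text{ for the latter}).$$
Thus $U_k$ is nonincreasing, and summing (16) gives $U_K\le R^2/K$.

Now let $\gamma>0$ and $2\le\nu\le K+1$, and put $\nu_k=\min(k+1,\nu)$. At level $k$, apply
$$a^2/X\ge2(\nu_k-1)a-(\nu_k-1)^2X,\qquad X=\gamma^{-2}+q,$$
to the last term of (16). Averaging gives
$$\bar\Phi_{k-1}-\bar\Phi_k\ge\frac{\nu_k^2}2U_k-\frac{\nu_k^2-2\nu_k}2U_{k-1}-\frac{\nu^2}{\gamma^2}.$$
The middle term vanishes for $k=1$, since $\nu_1=2$.

Sum over $k$. Every $U_k$ receives a nonnegative coefficient, because $\nu_{k+1}\le\nu_k+1$. The coefficients total $\sum_k\nu_k\ge K\nu/2$. By monotonicity,
$$U_K\le\frac{2R^2}{K\nu}+\frac{2\nu}{\gamma^2}.$$
If $\gamma R/\sqrt K\ge2$, take $\nu=\min(\gamma R/\sqrt K,\,K+1)$. Otherwise the bound $R^2/K$ already suffices.

**Lower bound.** Take $2^{K-1}$ copies of a base data set, and split only on an extra coordinate that records the copy number. In each node this coordinate is uncorrelated with the other features and with $y$, so its coefficient stays zero. All nodes then have the same loss $F$. Let $s_k$, $w_k$ and $\Sigma_k$ be the common values at level $k$.

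First take $x=\pm\sqrt{\Lambda\mu}$ and $y=Rx$, where
$$\mu=\min\Big\{\frac1{4K},\ \frac1{2\gamma R\sqrt K}\Big\}.$$
Then $s_k=\Sigma_k\mu(R-w_k)$ and $0\le w_k\le R$. By induction, $\Sigma_k\le2$ and $s_k\le2\mu R$ for all $k\le K$. Hence $w_K\le R/2$, and
$$U_K\ge\frac{\mu R^2}4=\min\Big\{\frac{R^2}{16K},\ \frac R{8\gamma\sqrt K}\Big\}.$$

Next define a symmetric tridiagonal matrix $T\preceq\mathrm{Id}/2$ on $\mathbb R^{K+1}$ by
$$v^\top Tv=\tfrac18\Big(v_1^2+\sum_{j\le K}(v_j-v_{j+1})^2\Big).$$
Take base data with covariance $\Lambda H$, where $H=T(\mathrm{Id}-T)^{-1}\succeq T$. Let $y=x^\top w^*$ with $w^*=R(1,\dots,1)/\sqrt{K+1}$.

Let $\mathcal V_k=\mathrm{span}(s_1,\dots,s_k)$. From $s_k=\Sigma_kH(w^*-w_k)$ we get
$$(\mathrm{Id}+H)s_k\in H(w^*-w_{k-1})+\mathcal V_{k-1},\qquad\text{so}\qquad s_k\in Tw^*+\mathcal V_{k-1}+T\mathcal V_{k-1}.$$
The vector $Tw^*$ is supported on the first coordinate. By induction, $\mathcal V_k$ is supported on the first $k$ coordinates, so the last coordinate of $w_K$ is zero. Cauchy–Schwarz now gives
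$$U_K\ge(w^*-w_K)^\top T(w^*-w_K)\ge\frac{R^2}{8(K+1)^2}.$$
The larger of the two lower bounds has the claimed order. ∎

## 7 Conclusion

Feature concatenation leaves the span of the features unchanged and acts through the ridge penalty. On single-index models this lets a tree learn its direction once and reach the minimax rate, which the same tree cannot do without the appended columns when the link is strongly convex and $d$ is a power of $n$.

The results have three main limits. Theorem 1 assumes a Gaussian design and the tuning (5), and we have not tested it numerically. Theorem 2 does not cover a concatenation-free tree that grows its own partition. The lower bound in Theorem 3 uses prescribed splits. A natural next question is whether concatenation achieves cost $k(N+d)$ on models with $k$ indices.
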